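# The Price of a Role: Sharp Laws for Gift Over-Reliance in Mixed-Motive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gifting to agents that learn simultaneously by tabular REINFORCE in a finite-horizon mixed-motive game. Byeon et al. observed that gifts can fix a learner in a sacrificing role for which it is barely compensated. We determine what it costs to keep the agents in a prescribed deterministic role. A rational or no-regret agent must be paid the gap to its best alternative. We prove that a REINFORCE agent need only be paid the gap to its *worst* alternative, and that nothing less suffices. The total cost over $T$ episodes is $\Theta(\eta^{-1}(\eta T)^{1/m})$, where $\eta$ is the step size and $m$ is the rank of the prescribed action counted from the bottom. It is logarithmic when every deviation can be spoiled by later mistakes. The bounds match for history-dependent policies, for a single agent in an MDP, and whenever the role visits every decision point. We also prove that no rule that only scales incoming gifts can prevent over-reliance while staying responsive to gifts. Scaling the whole return achieves both.

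## 1 Introduction

In mixed-motive games, socially useful work often earns the worker little. In the Cleanup environment, for example, one agent must clean a river so that others can harvest apples. *Gifting* addresses this by letting beneficiaries pay for the work [2–5]. Its usual justification is that a self-interested agent keeps a role only if the gifts cover what it gives up.

Byeon et al. [1] found that learning agents need not behave this way. In one of their experiments, the agent locked into cleaning earns 246 before transfers and 247 after, while its partner earns about 291. They call such lock-in *gift over-reliance* and propose AGiR, which discards part of the incoming gifts. They leave two problems open: a criterion that separates over-reliance from legitimate specialization in arbitrary environments, and an analysis of joint learning in general games.

We address both by asking what a role costs. We call a specialization legitimate if the agent's income, gifts included, matches what it could have earned without gifts. We then compute the least that a giver must spend to hold simultaneously learning agents in a role. The learner is REINFORCE with a softmax policy, as in the policy-update analysis of [1].

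The paper makes three contributions. (1) We find the order of the total cost of a role (Theorem 4.2). Its exponent depends only on an ordinal rank, and not on the size of the sacrifice. (2) We find the exact long-run wage of a role (Theorem 4.3). In a one-step game it is the classical price of Monderer and Tennenholtz [6] with the maximum over deviations replaced by a minimum. (3) We show that refusing gifts cannot by itself secure any fixed fraction of fair compensation for an agent that responds to gifts (Theorem 4.4). A weight on the whole return secures full compensation in every game with perfect recall (Theorem 4.5).

## 2 Background and Related Works

**Partially Observable Markov Game.** There are $n$ agents, $H$ steps, and finite state and action sets. At step $h$, a state is drawn given the past. Each agent receives an observation, which is a function of the trajectory so far and determines $h$ and its available actions. The agents then act simultaneously. Agent $i$ receives an extrinsic reward $r_h^i\in[0,r_{\max}]$ determined by the trajectory up to and including step $h$.

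A *site* $z=(i,o)$ is an agent together with an observation at which it has $K_z\ge2$ actions. Let $K=\max_zK_z$. An episode visits each site at most once.

**Gifting and Payments.** Gifting was introduced to multi-agent learning in [2], with learned schemes in [3,4] and minimal transfers for rational agents in [5]. Monderer and Tennenholtz [6] showed that implementing an action profile costs the sum of the agents' best deviation gains, so only Nash equilibria are free. Zhang et al. [7] steer no-regret learners to equilibria with vanishing average payments. Guruganesh et al. [8] introduced contracts that pay a mean-based learner and then stop. Our scheme shares that shape, but it sustains non-equilibrium play with a vanishing fraction of paid episodes. Reward poisoning [9] forces suboptimal policies by lowering rewards, which gifts cannot do.

**Softmax Policy Gradient.** Slow escape from nearly deterministic policies is well known [10,11], as is poor regret under changing rewards [12]. We exploit the fact that an action left behind by two level rivals falls further once one rival wins. This effect also drives the exponential-time construction of Li et al. [13]. Conservation of the logit sum and the variables $e^{-\theta_a}$ are established tools; see [14] and [15, Appendix A]. Without gifts, REINFORCE with $\eta\le c/\log T$ has regret $O(\eta^{-1}\log T)$ in stochastic bandits [14]. We work in that same step-size range. To our knowledge, the optimal cost of steering these learners by nonnegative payments was not known even for one agent with three actions.

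**General Formulation.** Episodes are indexed by $t=0,\dots,T-1$, with $T\ge3$. Before each episode, a giver who knows the game and the past chooses gift rules $g_h^i\in[0,g_{\max}]$. These are functions of the trajectory up to and including step $h$. The cost of giving does not enter any learner's policy update, as with an outside giver or in LIO [3]. The cap $g_{\max}$ is any sufficiently large constant.

Each site has logits $\theta$, initially zero, and policy $\pi_a=e^{\theta_a}/Z$, where $Z=\sum_be^{\theta_b}$. If agent $i$ plays $a$ there at step $h$, REINFORCE [16] performs

$$\theta\leftarrow\theta+\eta\,U(\mathbf e_a-\pi),\qquad U=\sum_{h'\ge h}(r^i_{h'}+g^i_{h'})-\text{baseline}.\tag{1}$$

The baseline may be any uniformly bounded function of the site and earlier episodes, so $|U|\le M$ for a constant $M$. The *advantage* $A_a$ is the mean of $U$ given the site and the action $a$, minus its mean given the site.

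## 3 Methodology

### 3.1 Motivation: Uncompensated Roles

The following picture is heuristic. Put $x_a=e^{-\theta_a}$. The logits sum to zero, so $\prod_ax_a=1$, and a visit changes $x_a$ by about $-\eta A_a/Z$ on average. The learner therefore weights each episode by $1/Z$. A giver should pay while $Z$ is small and withdraw before it becomes large.

Suppose that harvesting is better than cleaning, and cleaning is better than idling. The giver pays for cleaning *and idling*, keeping the two level, until harvesting has probability $1/B$. This takes about $B/\eta$ episodes. The gifts then stop, and the agent correctly learns to prefer cleaning to idling. The logit lost by idling passes to cleaning, which drives the probability of harvesting toward $1/B^2$. The agent goes on cleaning, unpaid, for about $B^2/\eta$ episodes.

### 3.2 Problem Statement

**Over-reliance.** Let $J_t^i(\pi^i)$ be agent $i$'s expected income in episode $t$ if it uses $\pi^i$ against the current opponents and gift rules. Income includes all gifts, whether refused or not. Let $J_t^{i,\mathrm{ext}}$ be its extrinsic part. Define

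$$\mathrm{Shortfall}^i=\max_{\pi^i}\mathbb E\sum_t\big[J_t^{i,\mathrm{ext}}(\pi^i)-J_t^i(\pi_t^i)\big],\qquad \mathrm{Regret}^i=\max_{\pi^i}\mathbb E\sum_t\big[J_t^{i}(\pi^i)-J_t^i(\pi_t^i)\big].$$

A specialization is *legitimate* if the shortfall is at most $o(T)$, and *over-reliant* if it is $\Omega(T)$. Since gifts are nonnegative, the shortfall is at most the regret.

**Price.** A *role* $\sigma$ is a deterministic joint policy. A site is *on-path* if $\sigma$ visits it with positive probability. We assume that at least one site is on-path. An episode is *off-role* if some agent departs from $\sigma$. The price of $\sigma$ is

$$\mathrm{Price}_T(\sigma)=\inf_{\text{gifting schemes}}\mathbb E\big[\text{total gifts}+\text{number of off-role episodes}\big].$$

**Rank and gap.** A *completion* $\tilde\sigma$ is a deterministic joint policy that agrees with $\sigma$ at on-path sites. For on-path $z$, let $Q^{\tilde\sigma}(z,a)$ be the owner's expected extrinsic return from $z$ onward, given a visit to $z$, when it plays $a$ there and all other play follows $\tilde\sigma$. The value $V(z)=Q^{\tilde\sigma}(z,\sigma(z))$ does not depend on the completion. Put $\underline Q(z,a)=\min_{\tilde\sigma}Q^{\tilde\sigma}(z,a)$ and

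$$\mathrm{rank}(z)=1+\#\{a:\underline Q(z,a)<V(z)\},\qquad \mathrm{gap}(z)=\min_{a\ne\sigma(z)}\underline Q(z,a)-V(z).$$

Let $m$ be the smallest rank among on-path sites with $\mathrm{rank}(z)<K_z$. If there is no such site, let $m=\infty$. Write $\varphi_m(x)=x^{1/m}$ and $\varphi_\infty(x)=\log x$.

### 3.3 Gifting and Refusal Mechanisms

**Level-then-Withdraw Gifting.** Fix a completion and call it $\sigma$. At an on-path site, let $\mathcal W=\{a:Q^\sigma(z,a)<V(z)\}$. An off-path site is a *guard* if it can be visited when play follows $\sigma$ except for one action from $\mathcal W$ at one on-path site. At a guard, let $\mathcal W=\emptyset$. On-path sites and guards are called *controlled*.

At a controlled site, write $a_*=\sigma(z)$, $\mathcal N=\mathcal W\cup\{a_*\}$ and $k=|\mathcal N|$. Let $\mathcal B$ be the set of remaining actions, and let $p=\pi(\mathcal B)$. For a constant $R>0$, put

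$$\mu=\frac1k\sum_{a\in\mathcal N}\theta_a,\qquad \xi_a=\theta_a-\mu-R\big(\mathbf 1\{a=a_*\}-1/k\big)\quad(a\in\mathcal N).$$

For the first $T_0$ episodes, the giver chooses gifts that produce the advantages

$$A_b=-\gamma\quad(b\in\mathcal B),\qquad A_a=\gamma\,(p/k-\xi_a)/\pi_a\quad(a\in\mathcal N),\tag{2}$$

where $\gamma>0$ is a small constant. Afterwards it gives nothing.

**Gift Refusal.** Following [1], the recipient replaces each gift $g$ in (1) by $wg$. The weight $w\in[0,1]$ is chosen from its history before it acts.

**Return Damping.** Suppose that agent $i$ has perfect recall: its observation determines its own earlier observations and actions. Let $\rho_t(z)$ be the product of its own action probabilities leading to $z$. The agent uses no baseline and multiplies all of $U$ in (1) by

$$w_t(z)=\min\Big\{1,\ \frac{X}{\eta T}\cdot\frac{Z_t(z)}{\rho_t(z)}\Big\},\qquad X=(\eta T)^{1/((K+1)^H+1)}.\tag{3}$$

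This weight uses only the agent's own policy.

## 4 Theoretical Analysis

We first determine what a role costs, and then turn to the recipient's defenses. Constants $c,C>0$ may depend on the game, the role, and the bounds on gifts and baselines. They never depend on $\eta$ or $T$.

**Assumption 4.1 (Common Worst Completion).** One completion attains $\underline Q(z,a)$ for all on-path $z$ and all $a$.

The assumption holds in each of the following cases.

- Every site is on-path, as in one-step games. The completion is then unique.
- One agent observes the state of an MDP. Minimize its value at off-path states by backward induction.
- All agents observe the full history. Different deviations then lead to disjoint sets of off-path sites, which can be completed separately.

**Theorem 4.2 (Price of a Role).** *Suppose that Assumption 4.1 holds, and that $\underline Q(z,a)\ne V(z)$ for all on-path $z$ and $a\ne\sigma(z)$. There are $c,C>0$ such that, whenever $2/T\le\eta\le c/\log T$,*

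$$\frac c\eta\,\varphi_m(\eta T)\ \le\ \mathrm{Price}_T(\sigma)\ \le\ \frac C\eta\,\varphi_m(\eta T).$$

*Level-then-withdraw gifting attains the upper bound.*

*Proof.* Appendix A.2.

Thus about $B/\eta$ paid episodes buy $B^m/\eta$ episodes in the role, and exponentially many if $m=\infty$. No adaptive scheme improves on this order. The next theorem gives the exact coefficient of the linear cost.

**Theorem 4.3 (Wage of a Role).** *Suppose that Assumption 4.1 holds. Let $T\to\infty$ with $\eta T\to\infty$ and $\eta\log T\to0$. Define*

$$\mathrm{Wage}(\sigma)=\min\Big\{\sum_i\mathbb E_\sigma[y^i]\ :\ \mathbb E_\sigma[y^i\mid z\text{ is visited}]\ge\mathrm{gap}(z)\text{ for every on-path site }z=(i,o)\Big\},$$

*where each $y^i$ is a nonnegative function of the trajectory. Every family of schemes with $o(T)$ expected off-role episodes pays at least $(\mathrm{Wage}(\sigma)-o(1))T$ in expectation. Some such family pays at most $(\mathrm{Wage}(\sigma)+o(1))T$.*

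*Proof.* Appendix A.3.

In a normal-form game the formula becomes

$$\mathrm{Wage}(\sigma)=\sum_i\Big(\min_{a\ne\sigma^i}r^i(a,\sigma^{-i})-r^i(\sigma)\Big)_+ .$$

For rational agents the minimum is a maximum [6]. A REINFORCE agent needs a positive wage only when its prescribed action is strictly worse than every alternative.

Assumption 4.1 serves only to make the bounds meet. Both lower bounds hold without it. Both upper bounds hold in every game if $\underline Q$ is replaced by $Q^{\tilde\sigma}$ for any one completion.

**Theorem 4.4 (Limits of Gift Refusal).** *For every $\kappa\in(0,1)$ there are a one-agent, one-step game with three actions, a fixed gift offer, and constants $c,C>0$ with the following property. If $C/T\le\eta\le c/\log T$, then every gift-refusal rule fails in at least one of two ways.*

1. *When the offer stands forever, the agent has regret at least $cT$.*
2. *When the offer is withdrawn at a suitable time, the agent gives up at least $cT$ in expected extrinsic reward, and its gifts total at most $\kappa$ times that loss.*

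*Proof.* Appendix A.4.

The rule may be randomized and may know the game. AGiR also feeds its weight to the policy as an input, which Theorem 4.4 does not cover. The theorem shows that some ingredient beyond the weight is necessary, in line with the ablation in [1].

**Theorem 4.5 (Full Compensation).** *Let agent $i$ have perfect recall and use return damping, with $\eta M\le1$ and $\eta T\ge1$. For every gifting scheme, and however the other agents choose their policies between episodes,*

$$\mathrm{Shortfall}^i\le\mathrm{Regret}^i\le CT/X.$$

*Proof.* Appendix A.5.

When $\eta T\to\infty$, every specialization of such an agent is legitimate, and the agent still takes up profitable standing offers. Dedicated no-regret algorithms have much better rates [17,18]. The point here is that a weight in $[0,1]$ suffices once it applies to the whole return.

## 5 Analysis

### 5.1 Nearby and Distant Rewards

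Suppose that harvesting pays $1$, cleaning pays $0.1$, and $j$ other actions pay $0$. If $j=0$, the wage of cleaning is the full sacrifice, $0.9$. If $j\ge1$, the wage is zero and the price is $\Theta(\eta^{-1}(\eta T)^{1/(j+1)})$. In the limit of Theorem 4.3, the shortfall is then $(0.9-o(1))T$. The gifts cause this loss, since the same learner with no gifts and no baseline has regret $o(T)$ [14].

Now let harvesting take two steps. The agent either cleans for $0.1$, or walks to the orchard and there picks for $1$ or waits for $0$. Walking has $\underline Q=0$, so $m=\infty$ and the price is $\Theta(\eta^{-1}\log(\eta T))$. One extra step lowers the price from polynomial to logarithmic. This agrees qualitatively with the finding in [1] that over-reliance is worse when the orchard is far away.

### 5.2 Social Dilemmas

In the one-shot Prisoner's Dilemma, each agent has a single alternative, so cooperation costs its classical price. Give each agent a third action that pays less than every other outcome. Rational play is unchanged, but the price of mutual cooperation drops to $\Theta(\sqrt{T/\eta})$. The role in which one agent cooperates while the other defects has a price of the same order. The same effect makes both cooperation and exploitation cheap.

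## 6 Conclusion

We defined gift over-reliance as an uncompensated sacrifice and determined the cost of inducing it under joint REINFORCE learning. The wage of a role is set by the agent's worst alternative, and the order of its price by the number of worse alternatives. Scaling gifts alone cannot restore fair compensation, whereas scaling the whole return can. Appendix B states the limits of these results.

## References

[1] W. Byeon, S. Kim, J. Jeon, W. Kim, Y. Sung. AGiR: Mitigating gift over-reliance in mixed-motive games. NeurIPS, 2026.

[2] A. Lupu, D. Precup. Gifting in multi-agent reinforcement learning. AAMAS, 2020.

[3] J. Yang et al. Learning to incentivize other learning agents. NeurIPS, 2020.

[4] F. Kong et al. Learning to balance altruism and self-interest based on empathy in mixed-motive games. NeurIPS, 2024.

[5] R. Willis, Y. Du, J. Z. Leibo, M. Luck. Resolving social dilemmas with minimal reward transfer. *Autonomous Agents and Multi-Agent Systems*, 2024.

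[6] D. Monderer, M. Tennenholtz. k-Implementation. *JAIR*, 2004.

[7] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

[8] G. Guruganesh et al. Contracting with a learning agent. arXiv:2401.16198.

[9] X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. ICML, 2020.

[10] J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[11] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908.

[12] D. Hennes et al. Neural replicator dynamics. arXiv:1906.00190.

[13] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

[14] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.

[15] Y. Bengio, T. Metger, K. Baum. Reward optimization favors undetected violations and motivated reasoning. arXiv:2612.04113.

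[16] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[17] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

[18] M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NeurIPS, 2009.

[19] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

## A Proofs for Theoretical Analysis

### A.1 Preliminary Lemmas

Let $\mathbb E_t$ condition on everything before episode $t$, including its gift rules. Let $\Delta$ denote the change over that episode. At a fixed site, let $d=d_t(z)$ be the conditional probability of a visit. Then $|A_a|\le2M$, and (1) gives

$$\sum_a\theta_a=0,\quad|\Delta\theta_a|\le\eta M,\quad\mathbb E_t\Delta\theta_a=\eta d\pi_aA_a,\quad\mathbb E_t(\Delta\theta_a)^2\le\eta^2M^2d\pi_a.\tag{4}$$

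Suppose that $f$ depends only on the logits in a set $\mathcal C$ and has bounded first and second derivatives. Taylor's theorem gives

$$\mathbb E_t\Delta f=\eta d\sum_{a\in\mathcal C}\pi_aA_a\,\partial_af+O(\eta^2d\,\pi(\mathcal C)),\qquad\mathbb E_t(\Delta f)^2=O(\eta^2d\,\pi(\mathcal C)).\tag{5}$$

Similarly, since $x_a=e^{-\theta_a}$ satisfies $x_a\pi_a=1/Z$,

$$\mathbb E_t\Delta x_a=\frac{\eta d}Z\big(-A_a+O(\eta)\big),\qquad\mathbb E_t(\Delta x_a)^2\le\frac{C\eta^2x_a}Z.\tag{6}$$

Put $\delta_t=\sum_{z\text{ on-path}}(1-\pi_t(\sigma(z)\mid z))$. Let $d^\sigma(z)$ be the visit probability under $\sigma$. Let $G_t^i$ be the total gift to agent $i$ in episode $t$, as a function of the trajectory. For an on-path site $z$ of agent $i$, put $\Gamma_t(z)=\mathbb E_\sigma[G_t^i\mid z\text{ is visited}]$.

**Lemma A.1 (Play Near the Role).** *Episode $t$ is off-role with conditional probability between $c\delta_t$ and $\delta_t$. Its expected gift to agent $i$ is $\mathbb E_\sigma G_t^i+O(\delta_t)$. At every on-path site, $|d_t(z)-d^\sigma(z)|\le\delta_t$ and*

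$$A_a\ge\underline Q(z,a)-V(z)-\Gamma_t(z)-C\delta_t.$$

*Proof.* Draw the environment's randomness and one action at every site, independently and in advance. With probability at least $1-\delta_t$, the drawn actions form a completion. This gives the upper bound on the off-role probability and the claims about gifts and visits.

The episode is off-role if the trajectory of $\sigma$ visits $z$ and the action drawn at $z$ is not $\sigma(z)$. These events are independent, which gives the lower bound.

The last claim is trivial if $\delta_t>d^\sigma(z)/2$. Otherwise, replacing the on-path draws by $\sigma$ changes expectations conditional on a visit to $z$ by $O(\delta_t)$. The same holds if the action at $z$ is held at $a$. After this replacement, the extrinsic return following $a$ is an average of values $Q^{\tilde\sigma}(z,a)$, and gifts only increase it. The return following $\sigma(z)$ is at most $V(z)+\Gamma_t(z)$. The baseline cancels. ∎

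Below, *with high probability* means with probability at least $1-CTe^{-c/\eta}$. This is at least $1-C/T$ when $\eta\log T$ is small enough. The next lemma is a standard drift argument in the style of [19].

**Lemma A.2 (Barrier).** *Let $Y_t$ be adapted, with $Y_0\le0$ and $|\Delta Y|\le C_1\eta$. Let $\zeta$ be a stopping time. Suppose that $\mathbb E_t\Delta Y\le-(c_1/\eta)\,\mathbb E_t(\Delta Y)^2$ whenever $t<\zeta$ and $Y_t>0$. Then, with high probability, $Y_t<1$ for all $t\le\min(\zeta,T)$.*

*Proof.* Let $s=\min(c_1,1/C_1)/\eta$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the process $e^{sY_t}$ has nonpositive drift when $t<\zeta$ and $Y_t>0$. When $Y_t\le0$, it increases by at most $e$. Stop it at $\min(\zeta,T)$ or when $Y_t\ge1$, whichever comes first. The stopped value has mean at most $1+eT$, and Markov's inequality applies. ∎

**Lemma A.3 (Decay).** *Let $\mathcal C$ be a nonempty set of actions at a site, let $\beta\in[1/K,1]$, and put*

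$$F=\log\sum_{a\in\mathcal C}e^{\theta_a}+\beta\sum_{a\in\mathcal C}\theta_a.$$

*Suppose that before a stopping time $\zeta$ we have $d\ge c_1$, $A_a\le-c_1$ on $\mathcal C$, and $\pi(\mathcal C)\ge c_1e^{F_t-F_0}$. If $\lambda>0$ and $\eta$ are small enough in terms of $c_1$, then with high probability*

$$e^{F_t-F_0}<\frac e{1+\lambda\eta t}\qquad\text{for all }t\le\min(\zeta,T).$$

*Proof.* We have $\partial_aF\ge1/K$ on $\mathcal C$, so (5) gives $\mathbb E_t\Delta F\le-\eta c_1^2\pi(\mathcal C)/(2K)$. Let $Y_t=F_t-F_0+\log(1+\lambda\eta t)$. When $Y_t>0$, its last term grows by at most

$$\frac{\lambda\eta}{1+\lambda\eta t}\le\lambda\eta e^{F_t-F_0}\le\frac{\lambda\eta\,\pi(\mathcal C)}{c_1}.$$

For small $\lambda$ we then have $\mathbb E_t\Delta Y\le-c\eta\pi(\mathcal C)$ and $\mathbb E_t(\Delta Y)^2\le C\eta^2\pi(\mathcal C)$. Apply Lemma A.2. ∎

### A.2 Proof of Theorem 4.2

**Step 1: Logarithmic lower bound.** Fix any scheme and any on-path site. Put $q_t=1-\pi_t(\sigma(z)\mid z)$ and $P=\mathbb E\sum_tq_t$. We have $|\Delta\log q|\le2\|\Delta\theta\|_\infty$ and $\mathbb E_t\|\Delta\theta\|_\infty\le2\eta Mq_t$. Hence

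$$\mathbb E\max_t\log(1/q_t)\le\log2+4M\eta P.$$

Jensen's inequality gives $P\ge\frac T2e^{-4M\eta P}$. Since $ve^{4Mv}\le e^{(4M+1)v}-1$ for $v\ge0$, it follows that $\eta P\ge c\log(1+\eta T/2)$. By Lemma A.1 the cost is at least $cP$. This proves the lower bound when $m=\infty$, and also when $\eta T$ is bounded.

**Step 2: Polynomial lower bound.** Let $m<\infty$, and take a site attaining it. In this step, let $\mathcal B=\{b:\underline Q(z,b)>V(z)\}$, let $\mathcal N$ be its complement, and let $p=\pi(\mathcal B)$. Then $\mathcal B\ne\emptyset$ and $|\mathcal N|=m$.

Let $\kappa_t$ be the conditional expected cost of episode $t$. Lemma A.1 gives $\delta_t+\Gamma_t(z)\le C\kappa_t$. So there are $\kappa_*,c_1>0$ such that $\kappa_t\le\kappa_*$ implies

$$d\ge c_1,\qquad\pi_{\sigma(z)}\ge\tfrac12,\qquad A_b\ge c_1\quad(b\in\mathcal B).$$

Call such episodes *cheap*. With $L=\max(1,4Mm/c_1)$, define the potential

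$$\Phi=\prod_{a\in\mathcal N}\Big(1+\frac{L\pi_a}p\Big).$$

Put $\ell=\log\sum_{b\in\mathcal B}e^{\theta_b}$ and $\psi(v)=\log(1+e^v/L)$. Because the logits sum to zero, $\log\Phi$ equals

$$f=m\log L-\sum_{b\in\mathcal B}\theta_b-m\ell+\sum_{a\in\mathcal N}\psi(\ell-\theta_a).$$

Write $\psi_a=\psi'(\ell-\theta_a)=p/(p+L\pi_a)$. For $a\in\mathcal N$ we have $\partial_af=-\psi_a$ and $\psi_a\pi_a\le p/L$. For $b\in\mathcal B$,

$$\partial_bf=-1-\Big(m-\sum_{a\in\mathcal N}\psi_a\Big)\frac{\pi_b}p\in[-1-m,\,-1].$$

Next, $0\le\psi''\le\psi'\le1$, and $\psi'$ changes by a bounded factor within one update. Also,

$$\psi_a\,\mathbb E_t(\Delta\ell-\Delta\theta_a)^2\le C\eta^2\psi_a(p+\pi_a)\le C\eta^2p.$$

Together with (5) for $\ell$, this shows that the expected Taylor remainder of $f$ and $\mathbb E_t(\Delta f)^2$ are both $O(\eta^2p)$.

The first-order drift of $f$ is always at most $C\eta p$. In a cheap episode it is at most $\eta dp(2Mm/L-c_1)\le-\eta c_1^2p/2$. Since $\Delta\Phi\le\Phi\,(\Delta f+(\Delta f)^2)$, we obtain $\mathbb E_t\Delta\Phi\le C\eta p\Phi$ always, and $\mathbb E_t\Delta\Phi\le-c\eta p\Phi$ in cheap episodes.

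In a cheap episode, $p\Phi\ge L\pi_{\sigma(z)}\ge1/2$. In every episode, $\Phi\le(2L/p)^m$, so $p\le2L\Phi^{-1/m}$. Therefore

$$\mathbb E_t\Delta\Phi\le-c_2\eta\ \text{ in cheap episodes},\qquad\mathbb E_t\Delta\Phi\le C\eta\,\Phi^{1-1/m}\ \text{ always}.$$

By concavity and $\Phi\ge1$, the process $(\Phi_t+c_2\eta t)^{1/m}$ has drift at most $0$ in cheap episodes and at most $C\eta$ in the others. Summing,

$$(c_2\eta T)^{1/m}\le C+\frac{C\eta}{\kappa_*}\,\mathbb E\sum_t\kappa_t.$$

This proves the lower bound for large $\eta T$.

**Step 3: The gifting phase.** Take $\sigma$ to be the common worst completion, and use the notation of Section 3.3. Every on-path site with $\mathcal B\ne\emptyset$ has $k\ge m$. Steps 3–5 use no other property of $m$, and they allow ties.

First choose $\delta_*\in(0,\frac12)$ with the following property. If no gifts are offered and $\pi_{a_*}\ge1-\delta_*$ at all controlled sites, then every on-path site satisfies

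$$d\ge c,\qquad A_a\le-c\quad(a\in\mathcal W).\tag{7}$$

Such a $\delta_*$ exists by the coupling in Lemma A.1, because play that follows $\sigma$ apart from one action in $\mathcal W$ visits only controlled sites.

Next choose $R$ with $Ke^{K+5-R}\le\delta_*/2$. We will then choose $\gamma,\lambda,\lambda'$ small, then $B_0$ large, and finally the constant in $\eta\le c/\log T$. Set

$$B=B_0\,\varphi_m(\eta T),\qquad T_0=\lceil B/(\lambda\eta)\rceil.$$

If $T_0\ge T$, giving nothing already costs at most $T_0$. Assume therefore that $T_0<T$.

At each controlled site, put $D=\sum_{b\in\mathcal B}e^{\theta_b-\mu}$. Then

$$p=D\prod_{a\in\mathcal N}\pi_a^{1/k},\qquad\log D=\log\sum_{b\in\mathcal B}e^{\theta_b}+\frac1k\sum_{b\in\mathcal B}\theta_b.\tag{8}$$

Throughout, statements about an empty $\mathcal B$ or $\mathcal W$ are omitted. Let $\zeta$ be the first time at which some controlled site violates

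$$|\xi_a|<(R-\lambda\eta t)_++2\quad(a\in\mathcal N),\qquad D_t<\frac{eD_0}{1+\lambda\eta t}.\tag{9}$$

These conditions hold at $t=0$. The giver stops at $\min(\zeta,T_0)$.

Before $\zeta$, the quantities $\theta_a-\mu$ for $a\in\mathcal N$ and $D$ are bounded. Hence $\pi_a\ge c$ on $\mathcal N$, with $c$ independent of $\gamma$ and $\lambda$. Every controlled site can be reached using only actions from the sets $\mathcal N$ of controlled sites, so $d\ge c$ as well.

The advantages in (2) have mean zero under $\pi$, since $\sum_{a\in\mathcal N}\xi_a=0$. For small $\gamma$ they lie in $[-1,1]$. To realize them, work backward from step $H$. At a controlled site of step $h$, let $v_a$ be the expected return after action $a$, including the gifts already chosen for later steps. Let $\bar v_h$ be a constant upper bound on these returns. Give

$$\bar v_h+1+A_a-v_a\in[0,\bar v_h+2]$$

for playing $a$ there. By induction, no gift exceeds $2^H(Hr_{\max}+2)$.

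By (4), these gifts give $\mathbb E_t\Delta\xi_a=-\eta d\gamma\xi_a$. Consider $Y_t=\pm\xi_a-(R-\lambda\eta t)_+-1$. When $Y_t>0$, its drift is at most $-\eta(d\gamma-\lambda)$, which is at most $-c\eta$ for small $\lambda$. Its increments are $O(\eta)$. So Lemma A.2 preserves the first condition in (9).

By (8), $p\ge cD$. So Lemma A.3, with $\mathcal C=\mathcal B$ and $\beta=1/k$, preserves the second condition. Thus $\zeta>T_0$ with high probability. For $B_0$ large we have $B\ge R$, and at time $T_0$ every controlled site satisfies

$$|\xi_a|<2\quad(a\in\mathcal N),\qquad D\le eK/B.\tag{10}$$

**Step 4: After withdrawal.** Condition on a successful gifting phase and reset the clock to zero. At an on-path site, put

$$F=\log\sum_{a\in\mathcal W}e^{\theta_a}+\sum_{a\in\mathcal W}\theta_a,\qquad s=\frac{\pi(\mathcal W)}{\pi_{a_*}}=\exp\Big(F+\sum_{b\in\mathcal B}\theta_b\Big).$$

By (10), $e^{-R-4}\le s_0\le Ke^{4-R}$. Now let $\zeta$ be the first time at which some controlled site violates

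$$|\theta_b(t)-\theta_b(0)|<1\quad(b\in\mathcal B),\qquad e^{F_t-F_0}<\frac e{1+\lambda'\eta t}.\tag{11}$$

Before $\zeta$, the ratio $s_t/(s_0e^{F_t-F_0})$ lies in $[e^{-K},e^K]$. Also $D_t\le C/B$, by (8) and (10). The choice of $R$ and the first identity in (8) therefore give

$$\pi_t(\mathcal W)\le\frac{\delta_*/2}{1+\lambda'\eta t},\qquad p_t\le\frac CB\,(1+\lambda'\eta t)^{-(1-1/k)}.\tag{12}$$

For large $B_0$, every controlled site thus has $\pi_{a_*}\ge1-\delta_*$, and (7) holds. Moreover, $\pi_t(\mathcal W)\ge s_t/2\ge ce^{F_t-F_0}$. Lemma A.3, with $\mathcal C=\mathcal W$ and $\beta=1$, preserves the second condition in (11).

For the first condition, sum (12) over $t<\min(\zeta,T)$. At an on-path site with $\mathcal B\ne\emptyset$, we have $k\ge m$, so

$$\eta\sum_tp_t\le C(\eta T)^{1/k}/B\le C/B_0.$$

Combining this with the bound on $\pi_t(\mathcal W)$ gives

$$\eta\sum_t\delta_t\le C\log(\eta T).\tag{13}$$

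A guard is visited only in off-role episodes, so there $d_t\le\delta_t$. Hence

$$\eta\sum_td_tp_t\le C\log(\eta T)/B\le C/B_0.$$

These constants do not depend on $B_0$. We can therefore choose $B_0$ so that $\eta\sum_td_tp_t\le1/(6M)$ at every controlled site.

For $b\in\mathcal B$, let

$$Y_t=\pm2\big(\theta_b(t)-\theta_b(0)\big)-6M\eta\sum_{t'<t}d_{t'}p_{t'}.$$

By (4), $\mathbb E_t\Delta Y\le-2M\eta dp$ and $\mathbb E_t(\Delta Y)^2\le C\eta^2dp$. Lemma A.2 gives $Y_t<1$ up to $\min(\zeta,T)$, which implies $|\theta_b(t)-\theta_b(0)|<1$. Thus $\zeta>T$ with high probability.

**Step 5: Total cost.** The gifting phase costs $O(T_0)$. By (13) and Lemma A.1, the later episodes before any failure cost $O(\eta^{-1}\log(\eta T))$ in expectation. A failure has probability $O(1/T)$ and costs $O(T)$. The total is $O(\varphi_m(\eta T)/\eta)$. ∎

### A.3 Proof of Theorem 4.3

**Step 1: Upper bound.** Let $(y^i)$ attain the minimum, and fix $\epsilon\in(0,1)$. Pay agent $i$ the amount $y^i+\epsilon$ at the last step of every episode that follows $\sigma$. Regard this bonus as part of the game's reward.

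The bonus raises each $V(z)$ by more than $\mathrm{gap}(z)$ and leaves the value of every deviation unchanged. Under the common worst completion, every on-path site now has $\mathcal W\ne\emptyset$. Steps 3–5 of Appendix A.2 apply with $m=2$. The further gifts and the off-role episodes therefore total $O_\epsilon(\sqrt{T/\eta})=o(T)$. The required cap on gifts does not depend on $\epsilon$. Let $\epsilon\to0$ slowly enough.

**Step 2: A potential for the worst alternative.** Fix an on-path site. In this step, $a$ and $b$ range over the actions other than $a_*=\sigma(z)$. Put

$$\Pi=\prod_ax_a=e^{\theta_{a_*}},\qquad x_{\min}=\min_ax_a,\qquad\Psi=\int_0^\infty\prod_a(x_a-v)_+\,dv.$$

The derivatives $\Psi_a=\partial\Psi/\partial x_a=\int_0^{x_a}\prod_{b\ne a}(x_b-v)_+\,dv$ are nonnegative and locally Lipschitz. By the fundamental theorem of calculus, $\sum_a\Psi_a=\Pi$. Almost everywhere,

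$$x_a\Psi_a\le x_{\min}\Pi,\qquad 0\le x_ax_b\Psi_{ab}\le x_{\min}\Pi\quad(a\ne b),\qquad x_a^2\Psi_{aa}=x_a^2\prod_{b\ne a}(x_b-x_a)_+\le x_{\min}\Pi.$$

So the second derivatives of $\Psi$ in the logits are $O(x_{\min}\Pi)$, and this bound changes by a bounded factor within one update. Moreover, $x_{\min}\Pi=\pi_{a_*}/\max_a\pi_a$. By (4), the expected Taylor remainder is $O(\eta^2)$. Hence

$$\mathbb E_t\Delta\Psi\le\eta d\sum_a\frac{\Psi_a}Z\,(-A_a)+C\eta^2.$$

The weights $\Psi_a/Z$ sum to $\pi_{a_*}=1-O(\delta_t)$. Lemma A.1 gives $-A_a\le\Gamma_t(z)-\mathrm{gap}(z)+C\delta_t$ for every $a\ne a_*$. Therefore

$$\mathbb E_t\Delta\Psi\le\eta\,d^\sigma(z)\big(\Gamma_t(z)-\mathrm{gap}(z)\big)+C\eta(\delta_t+\eta).$$

**Step 3: Lower bound.** Sum this inequality, using $\Psi_T\ge0$ and $\Psi_0\le1$:

$$\frac1T\,\mathbb E\sum_t\Gamma_t(z)\ge\mathrm{gap}(z)-C\Big(\frac1T\,\mathbb E\sum_t\delta_t+\eta+\frac1{\eta T}\Big).$$

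If the expected number of off-role episodes is $o(T)$, the error term is $o(1)$ by Lemma A.1. The functions $\frac1T\mathbb E\sum_tG_t^i$, each increased by a constant $o(1)$, are then feasible in the definition of the wage. By Lemma A.1, the sum of their means under $\sigma$ is the expected average gift plus $o(1)$. ∎

### A.4 Proof of Theorem 4.4

Let $\epsilon=10^{-7}\kappa$. The three actions have rewards $(1,1-\epsilon,0)$, and the offer is $(0,2,4)$. Put $T_1=2\lceil10^5\epsilon^2T\rceil\le T/2$.

**Step 1: The withdrawal time.** Under the offer, action 3 yields income $4$ and the others yield at most $3$. If the other actions are played at least $T_1/10$ times in expectation before $T_1$, the first failure occurs.

Otherwise there is $t_1\in[T_1/2,T_1)$ with $\mathbb E[1-\pi_3(t_1)]\le1/5$. Then $\pi_3(t_1)\ge1/2$ with probability at least $3/5$. Withdraw the offer from episode $t_1$ onward. This does not change the law of the logits up to time $t_1$.

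**Step 2: Tracking in a changed clock.** Let $\tau_t=\sum_{t'<t}\eta/Z_{t'}$ and $\beta=\epsilon/100$. We claim that, with probability at least $9/10$,

$$\Big|x_a(t)-1+\sum_{t'<t}A_a(t')\,\Delta\tau_{t'}\Big|\le\beta(1+\tau_t)\qquad\text{for all }a\text{ and }t\le T.\tag{14}$$

By (6), the expression inside the bars is a martingale plus $O(\eta\tau_t)$. The martingale has conditional variances at most $C\eta x_a\Delta\tau$.

Fix $S\in\{1,2,4,\dots\}$. Let $\zeta$ be the first time at which $\tau>S$, capped at $T$. Then $\tau_\zeta\le2S$, and summation by parts gives

$$\sum_{t<\zeta}x_a\Delta\tau\le2S+\sum_{t<\zeta}(2S-\tau_{t+1})\,\Delta x_a.$$

Since $\tau_{t+1}$ is known before episode $t$, (6) bounds the mean of the right side by $CS^2$. By Doob's inequality, the martingale exceeds $\beta S/4$ in absolute value by time $\zeta$ with probability at most $C\eta$. Only $O(\log T)$ values of $S$ are needed, and the smallest $S\ge\tau_t$ is at most $2(1+\tau_t)$. A union bound proves (14) when $\eta\log T$ is small.

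**Step 3: The agent does not recover.** Work on the event that (14) holds and $\pi_3(t_1)\ge1/2$. It has probability at least $1/2$. Write $\tau_*=\tau_{t_1}$.

Since $|A_a|\le3$, (14) gives $x_a\le4(1+\tau)$. Hence

$$Z=x_1x_2+x_1x_3+x_2x_3\le48(1+\tau)^2,\qquad\eta t_1=\sum_{t<t_1}Z\,\Delta\tau\le16(1+\tau_*)^3.$$

For large $\eta T$, this yields $\tau_*\ge1$ and $\tau_*^3\ge\eta t_1/128$.

Let $\Lambda=\sum_{t<t_1}w_t\Delta\tau_t\le\tau_*$. For $t\ge t_1$ with $\tau_t\le\tau_*/(2\epsilon)$, (14) gives

$$x_1-x_2=2\Lambda-\epsilon\tau_t,\qquad x_3-x_2=(1-\epsilon)\tau_t-2\Lambda,$$

each up to an error of at most $\tau_*/50$. At time $t_1$ we have $x_3\le x_2$, so $2\Lambda\ge0.9\tau_*$. Thus $x_1-x_2\ge\tau_*/3$ throughout this range.

If also $\tau_t\ge\tau_*/(4\epsilon)$, then $x_3\ge\tau_*/(5\epsilon)$, and so $Z\ge x_1x_3\ge\tau_*^2/(15\epsilon)$. All such episodes together advance $\tau$ by at most

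$$\frac{15\epsilon\eta T}{\tau_*^2}\le\frac{1920\,\epsilon\tau_*T}{t_1}\le\frac{\tau_*}{50\epsilon}.$$

A single episode advances $\tau$ by at most $1$. So $\tau$ stays below $\tau_*/(2\epsilon)$ until time $T$. Consequently $x_1>x_2$, and hence $\pi_1\le1/2$, for all $t\in[t_1,T]$.

The expected extrinsic loss is therefore at least $\frac12\cdot\frac T2\cdot\frac\epsilon2=\epsilon T/8$. For large $T$, the gifts total at most $4T_1\le10^6\epsilon^2T\le\kappa\epsilon T/8$. This is the second failure. ∎

### A.5 Proof of Theorem 4.5

**Step 1: The weight is small.** Let $\alpha=\eta w_t(z)$, so that $\alpha\le XZ/(T\rho)$. Since $U\ge0$, the variable $x_a$ grows only when another action is played. It then grows by at most

$$x_a(e^{\alpha M\pi_a}-1)\le\frac{2\alpha M}Z\le\frac{2MX}{T\rho}.$$

Put $k_h=(K+1)^{h-1}$. We show by induction on $h$ that $1/\rho_t\le CX^{k_h-1}$ at the sites of step $h$, for all $t$. This holds at $h=1$, where $\rho=1$. If it holds at step $h$, then

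$$x_a\le CX^{k_h},\qquad Z=\sum_a\prod_{b\ne a}x_b\le CX^{(K-1)k_h},\qquad 1/\pi_a=x_aZ\le CX^{Kk_h}.$$

The claim at step $h+1$ follows.

These bounds also give $Z/\rho\le CX^{(K+1)^H-1}$. So the second entry of the minimum in (3) is at most $C/X$. If $X\le C$, the theorem is trivial. Otherwise $\alpha=XZ/(T\rho)\le C\eta/X$ at all times.

**Step 2: Regret at one site.** By perfect recall, $d_t(z)=\rho_t(z)\nu_t(z)$, where $\nu_t(z)\le1$ does not depend on agent $i$'s policy. Equation (6), with step size $\alpha$, gives

$$\mathbb E_t\Delta x_a\le\frac XT\,\nu_t(z)\big(-A_a+C\alpha\big).$$

Since $x_a(0)=1$ and $x_a(T)>0$, summing yields $\mathbb E\sum_t\nu_t(z)A_a(t)\le CT/X$.

**Step 3: Total regret.** The regret is multilinear in the comparator's action probabilities, so it suffices to consider a deterministic $\pi^i$. We use the counterfactual decomposition underlying [17]. Consider the policies that follow $\pi^i$ through step $h$ and $\pi_t^i$ afterwards. Telescoping over $h$ gives

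$$J_t^i(\pi^i)-J_t^i(\pi_t^i)=\sum_z\nu_t(z)\,A_{\pi^i(z)}(t),$$

where $z$ ranges over agent $i$'s sites whose own past actions agree with $\pi^i$. Sum over $t$ and apply Step 2 at each site. ∎

## B Limitations and Future Work

First, the learners use tabular REINFORCE with a constant step size $\eta\le c/\log T$. The results do not cover neural policies, PPO, Adam or entropy bonuses, and so they do not directly describe the experiments in [1].

Second, the optimal giver knows the game and the learners' policies. The price measures the worst case for a recipient, and a particular gifting method may pay more.

Third, roles are deterministic. Without Assumption 4.1 the upper and lower bounds may differ, because one off-path site may have to deter several agents at once. The exact price in that case, and the price of randomized or rotating roles, remain open.
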